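\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}

\title{A Short Convergence Proof for Generalized SMO\\ with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the generalized Sequential Minimal Optimization (SMO) algorithm of Klopfenstein and Vaiter converges to a dual solution of linearly constrained Support Vector Regression.
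Carath\'eodory's theorem bounds the objective gap by a multiple of the squared optimality score, and the step lengths then telescope.
The proof gives convergence of the whole dual sequence, even when the solution set is unbounded, and a linear rate follows.
One correction to the statement is needed: the original pseudo-code omits one of the optimality conditions derived alongside it, and an example shows that the theorem is false unless this condition is tested.
For the uncorrected rule, the same argument proves convergence and determines when the limit is optimal.
\end{abstract}

\section{Introduction}

Support Vector Regression (SVR) fits a function to data while penalizing only the residuals that leave a tube. With a linear kernel, prior information such as positivity or monotonicity can be imposed through linear constraints on the coefficients. Klopfenstein and Vaiter \cite{KV} introduced a generalized SMO algorithm for the dual of this constrained problem. Their main result \cite[Theorem 3.7]{KV} states that its iterates converge to a dual solution.

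\paragraph{Convergence of SMO}
Platt's SMO algorithm \cite{Platt} modifies two dual variables at a time. Keerthi and Gilbert \cite{KG} proved that it terminates for every positive tolerance, and Lin \cite{Lin} that its cluster points are optimal under the maximal violating pair rule. The simplest earlier proof that we know is due to L\'opez and Dorronsoro \cite{LD}, and it is the one adapted in \cite{KV}. For a singular kernel matrix, it gives convergence of the primal iterates and of a subsequence of the dual iterates (see also the account in \cite{TAD}). List and Simon \cite{LS} obtained a linear rate for strictly convex objectives.

\paragraph{Constraints and compactness}
The classical dual variables lie in a box, whereas the multipliers of the added constraints do not. Even the dual solution set may be unbounded, for instance when an equality is written as two inequalities. A proof based on cluster points therefore has two more tasks: it must bound the iterates, and it must exclude the existence of several cluster points.

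\paragraph{Error bounds}
Both tasks disappear if the trajectory has finite length. Deducing finite length from a gradient inequality is an idea of \L{}ojasiewicz, used for descent algorithms by Absil, Mahony and Andrews \cite{AMA}. For objectives like ours, such inequalities are usually derived from Hoffman's bound \cite{Hoffman}; see Luo and Tseng \cite{LT}, Wang and Lin \cite{WL}, and Beck and Shtern \cite{BS}. Recently, Lee and Yun \cite{LY} proved finite length for a different, almost cyclic, two-coordinate method, under assumptions that include a compact level set and quadratic growth.

\paragraph{Contributions}
We prove a gradient inequality directly for the SMO optimality score (Lemma~\ref{lem:gap}). Together with a short count of clipped steps (Lemma~\ref{lem:clip}), it yields the convergence theorem (Theorem~\ref{thm:main}). The only outside result in the proof is Carath\'eodory's theorem for cones. The same two lemmas give a convergence rate (Corollary~\ref{cor:rate}), a question left open in \cite{KV}. We also show that the selection rule printed in \cite{KV} must be corrected, and prove what remains true without the correction (Proposition~\ref{prop:printed}).

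\paragraph{Outline}
Section~\ref{sec:svr} sets up the optimization problem. Section~\ref{sec:smo} describes the algorithm and states the results. Section~\ref{sec:example} gives the counterexample to the printed rule. The complete proof of the theorem is in Appendices~\ref{app:basic} and~\ref{app:main}.

\paragraph{Notations}
The data are $X\in\R^{n\times p}$, with rows $X_{i:}$, and $y\in\R^n$. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean, $\mathbf e$ is the all-ones vector, and $(e_i)$ is the canonical basis. For a real $x$, we set $x^{\pm}=\max(\pm x,0)$. Inequalities between vectors are coordinatewise. All comments on \cite{KV} refer to its arXiv version of November 2019.

\section{Constrained Support Vector Regression}\label{sec:svr}

\subsection{Previous work: the primal and dual problems}

Let $C>0$, $\nu\in[0,1]$, $A\in\R^{k_1\times p}$, $b\in\R^{k_1}$, $\Gamma\in\R^{k_2\times p}$ and $d\in\R^{k_2}$. The problem studied in \cite{KV} is
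\begin{equation}\tag{LSVR-P}\label{primal}
\begin{aligned}
\min_{\beta,\beta_0,\xi,\xi^*,\epsilon}\quad
&\frac12\|\beta\|^2+C\Big(\nu\epsilon+\frac1n\sum_{i=1}^n(\xi_i+\xi_i^*)\Big)\\
\text{subject to}\quad
&-\epsilon-\xi_i^*\le \langle\beta,X_{i:}\rangle+\beta_0-y_i\le\epsilon+\xi_i,\\
&\xi,\xi^*\ge0,\quad \epsilon\ge0,\quad A\beta\le b,\quad \Gamma\beta=d.
\end{aligned}
\end{equation}
As in that paper, we assume that some $\hat\beta$ satisfies $A\hat\beta\le b$ and $\Gamma\hat\beta=d$. We make no other assumption on the data.

The dual variable has four blocks, $\theta=(\alpha,\alpha^*,\gamma,\mu)\in\R^n\times\R^n\times\R^{k_1}\times\R^{k_2}$. With
\[
c=\frac Cn,\qquad M=\begin{bmatrix}X^T&-X^T&A^T&-\Gamma^T\end{bmatrix},\qquad l=(y,-y,b,-d),
\]
the dual problem reads
\begin{equation}\tag{LSVR-D}\label{dual}
\begin{aligned}
\min_\theta\quad&f(\theta)=\frac12\|M\theta\|^2+l^T\theta\\
\text{subject to}\quad&0\le\alpha_i,\alpha_i^*\le c,\quad
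\mathbf e^T(\alpha+\alpha^*)\le C\nu,\quad
\mathbf e^T(\alpha-\alpha^*)=0,\quad\gamma\ge0.
\end{aligned}
\end{equation}
By quadratic programming duality, a dual solution $\theta$ gives the optimal coefficients $\beta=-M\theta$. Dual convergence thus implies convergence of the coefficients. Our proofs do not use this fact.

\subsection{The domain of the algorithm}

Following Chang and Lin \cite{CL}, the algorithm of \cite{KV} treats $\mathbf e^T(\alpha+\alpha^*)\le C\nu$ as an equality. It therefore runs in the nonempty polyhedron
\[
\F=\big\{\theta:\ 0\le\alpha_i,\alpha_i^*\le c,\quad \mathbf e^T\alpha=\mathbf e^T\alpha^*=C\nu/2,\quad \gamma\ge0\big\}.
\]
We write $f^{\mathrm{opt}}=\inf_\F f$.

\begin{proposition}\label{prop:basic}
The following properties hold.
\begin{enumerate}
\item The value $f^{\mathrm{opt}}$ is finite, and $\|M\theta\|$ is bounded on each sublevel set of $f$ in $\F$.
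\item Every minimizer of $f$ on $\F$ solves \eqref{dual}.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:basic} for the proof.

\section{Generalized Sequential Minimal Optimization}\label{sec:smo}

\subsection{Previous work: the four-block algorithm}\label{sec:previous}

Algorithm 3.2 of \cite{KV} gives each block a score that measures its violation of the optimality conditions. In the block with the largest score, it minimizes $f$ exactly over the most violating pair (for $\alpha$ and $\alpha^*$) or the most violating variable (for $\gamma$ and $\mu$).\footnote{In the $\mu$ block this is the variable maximizing $|\nabla_{\mu_j}f|$, as in Definitions 3.4 and 3.5 of \cite{KV}. The absolute value is missing from one line of the pseudo-code.} The scores of the blocks $\alpha$ and $\mu$ are
\[
\Delta_1=\max_{j:\,\alpha_j>0}\nabla_{\alpha_j}f-\min_{i:\,\alpha_i<c}\nabla_{\alpha_i}f,
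\qquad
\Delta_4=\max_j|\nabla_{\mu_j}f|,
\]
and $\Delta_2$ is the analogue of $\Delta_1$ for $\alpha^*$. The score $\Delta_3$ of the block $\gamma$ is discussed below.

The loop stops when all scores are at most a tolerance $\tau>0$, which plays no other role. A stopped run need not be exactly optimal, since for large $\tau$ it returns its starting point. Convergence therefore refers, as in the proof in \cite{KV}, to the sequence continued beyond the stopping test. Our theorem covers both this sequence and the stopped run.

\subsection{Optimality conditions and the selection rule}\label{sec:rule}

The conditions derived in \cite[Section 3.2]{KV} for the block $\gamma$ are $\nabla_{\gamma_j}f\ge0$ if $\gamma_j=0$, and $\nabla_{\gamma_j}f=0$ if $\gamma_j>0$. Their largest violation is
\begin{equation}\label{eq:delta3}
\Delta_3=\max\Big(\max_j\,(-\nabla_{\gamma_j}f),\ \max_{j:\,\gamma_j>0}\nabla_{\gamma_j}f\Big).
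\end{equation}
Definition 3.3 and the pseudo-code of \cite{KV} keep only the first term. We call this the \emph{one-sided rule}. Under it $\gamma$ never decreases, although the update formula and the proof in \cite{KV} both provide for steps that bring $\gamma_j$ down to $0$. Section~\ref{sec:example} shows that the theorem is false for the one-sided rule. By generalized SMO we therefore mean the algorithm with the score \eqref{eq:delta3}.

The next definition lets us handle the four blocks together.

\begin{definition}
The finite set $\E$ of \emph{elementary directions} consists of
\begin{itemize}
\item the vectors $e_i-e_j$, with $i\ne j$ both in the block $\alpha$ or both in the block $\alpha^*$;
\item the vectors $\pm e_i$, with $i$ in the block $\gamma$ or $\mu$.
\end{itemize}
For $\theta\in\F$, let $\E(\theta)$ be the set of $u\in\E$ such that $\theta+tu\in\F$ for some $t>0$. The \emph{optimality score} is
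\[
\Delta(\theta)=\max\big(\{0\}\cup\{-\langle\nabla f(\theta),u\rangle:\ u\in\E(\theta)\}\big).
\]
\end{definition}

Maximizing block by block gives $\Delta(\theta)=\max(0,\Delta_1,\Delta_2,\Delta_3,\Delta_4)$, where a block without a feasible direction is ignored.

\subsection{Update rule and convergence}

\begin{definition}\label{def:update}
Start from any $\theta^0\in\F$, and write $\Delta^k=\Delta(\theta^k)$. If $\Delta^k=0$, set $t_k=0$ and $\theta^{k+1}=\theta^k$. Otherwise choose any $u^k\in\E(\theta^k)$ with $-\langle\nabla f(\theta^k),u^k\rangle=\Delta^k$, and set
\[
\theta^{k+1}=\theta^k+t_ku^k,\qquad
t_k=\min\Big(\frac{\Delta^k}{\|Mu^k\|^2},\ \sup\{t:\ \theta^k+tu^k\in\F\}\Big).
\]
Step $k$ is \emph{clipped} if $\Delta^k>0$ and $t_k<\Delta^k/\|Mu^k\|^2$. It is \emph{unclipped} otherwise.
\end{definition}

Written out in each block, these are the updates of \cite[Definition 3.5]{KV}. We also allow $Mu^k=0$, which is excluded there. The quotient is then $+\infty$, and $t_k$ is finite because $f$ is bounded below on $\F$.

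\begin{theorem}\label{thm:main}
For every $\theta^0\in\F$ and every way of breaking ties, the sequence $(\theta^k)$ of generalized SMO iterates converges to an optimal solution $\bar\theta$ of \eqref{dual}. Moreover, for every $\tau>0$, the stopping test $\Delta^k\le\tau$ is met after finitely many steps, and then
\[
f(\theta^k)-f^{\mathrm{opt}}\le\kappa\tau^2,\qquad \|\theta^k-\bar\theta\|\le6\kappa\tau,
\]
where $\kappa$ depends only on the data and on $f(\theta^0)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In outline, the gap $r_k=f(\theta^k)-f^{\mathrm{opt}}$ is at most $\kappa(\Delta^k)^2$, and every step, clipped or not, lowers it by at least $t_k\Delta^k/2$. Hence $t_k$ is at most a multiple of $\sqrt{r_k}-\sqrt{r_{k+1}}$, and the iterates converge. Infinitely many steps are unclipped. Along them $\Delta^k=O(t_k)$ tends to zero, and so does the gap.

In the approach of \cite{LD,KV}, one shows that the score vanishes along the unclipped steps, extracts a cluster point, passes to the limit in the optimality conditions, and concludes with a primal-dual estimate. In \cite{KV} this takes eight lemmas and a proposition, and it ends with the convergence of $\beta^k=-M\theta^k$, not that of $\theta^k$. We keep the first of these four stages. Lemma~\ref{lem:gap} replaces the other three, as well as the boundedness argument that the extraction requires.

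\begin{corollary}\label{cor:rate}
Let $N=(2n)^{2n}2^{k_1}$. There is $\rho\in(0,1)$, depending only on the data and on $f(\theta^0)$, such that for all $k$,
\[
r_k\le\rho^{\lfloor k/N\rfloor}r_0,\qquad
\|\theta^k-\bar\theta\|\le6\sqrt{\kappa r_0}\,\rho^{\lfloor k/N\rfloor/2}.
\]
As $\tau\to0$, the stopping test is met within $O(\log(1/\tau))$ steps.
\end{corollary}

\begin{proposition}\label{prop:printed}
Under the one-sided rule, the stopping test is still met for every $\tau>0$, and the continued sequence still converges to some $\bar\theta\in\F$. This limit solves \eqref{dual} if and only if $\bar\gamma_j\nabla_{\gamma_j}f(\bar\theta)=0$ for all $j$.
\end{proposition}

These two complements are proved in Appendix~\ref{app:extra}.

\section{A numerical example}\label{sec:example}

Consider the non-negative regression problem with $n=2$, $p=1$, no equality constraint, and
\[
X=(1,0)^T,\qquad y=(2,0)^T,\qquad C=2,\qquad\nu=1,\qquad A=(-4),\qquad b=0.
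\]
With $a=\alpha_1-\alpha_1^*$, the objective is $f=\frac12(a-4\gamma)^2+2a$, and $\beta=4\gamma-a$. The one-sided rule produces the following exact iterates. The tie at $k=1$ goes to the block $\alpha$, as in the pseudo-code of \cite{KV}.
\[
\begin{array}{c|ccc|ccc|c}
k&\alpha&\alpha^*&\gamma&\Delta_1&\Delta_2&-\nabla_\gamma f&f\\\hline
0&(1,0)&(0,1)&0&3&3&4&5/2\\
1&(1,0)&(0,1)&1/4&2&2&0&2\\
2&(0,1)&(0,1)&1/4&-1&1&-4&1/2\\
3&(0,1)&(1,0)&1/4&0&0&-8&0
\end{array}
\]
At $k=3$ no one-sided score is positive. For every $\tau<1$, the run therefore ends with $f=0$ and $\beta=2$. Yet replacing $\gamma$ by $0$ gives a feasible point with $f=-3/2$, so the output is not optimal.

With the score \eqref{eq:delta3}, the step at $k=2$ returns $\gamma$ to $0$, and the next step sets $\alpha^*=(1,0)$. The algorithm then has $\Delta=0$ and has reached the optimum, with $f=-3/2$ and $\beta=1$.

\section{Conclusion}

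Generalized SMO converges to a dual solution provided that its score tests all the optimality conditions of the block $\gamma$. The proof needs one inequality between the gap and the score, and the fact that clipping cannot continue forever. The resulting linear rate is qualitative: $N$ is very large, and $\kappa$ depends on the conditioning of the data. We do not know whether $N$ can be replaced by a polynomial in $n$ and $k_1$. A similar question for classical SMO is raised in \cite[Section 3.1]{Ramesh}.

\appendix

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

\begin{proof}
1. Completing the square and using $\Gamma\hat\beta=d$ gives
\[
f(\theta)=\tfrac12\|M\theta+\hat\beta\|^2-\tfrac12\|\hat\beta\|^2
+(y-X\hat\beta)^T(\alpha-\alpha^*)+(b-A\hat\beta)^T\gamma.
\]
On $\F$, the third term is bounded and the fourth is non-negative. Both claims follow.

2. Let $\theta$ be feasible for \eqref{dual}, and let $s=\mathbf e^T(\alpha+\alpha^*)\le C\nu$. Adding the same amount to $\alpha_i$ and $\alpha_i^*$ changes neither $f$ nor $\alpha-\alpha^*$. The box allows these amounts to total $\sum_i(c-\max(\alpha_i,\alpha_i^*))\ge C-s$, and a total of $(C\nu-s)/2\le C-s$ brings $\theta$ into $\F$. Hence $f(\theta)\ge f^{\mathrm{opt}}$.
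\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $L>0$ with $\|Mu\|^2\le L$ for all $u\in\E$. When $\Delta^k>0$, we have $t_k>0$ and $t_k\|Mu^k\|^2\le\Delta^k$, with equality for an unclipped step. Therefore
\begin{gather}
f(\theta^k)-f(\theta^{k+1})=t_k\Delta^k-\tfrac12t_k^2\|Mu^k\|^2\ge\tfrac12t_k\Delta^k>0
\quad\text{if }\Delta^k>0,\label{eq:decrease}\\
\Delta^k\le Lt_k\quad\text{if step $k$ is unclipped.}\label{eq:unclipped}
\end{gather}

The first lemma uses Carath\'eodory's theorem for cones \cite[Chapter 7]{Schrijver}: \emph{a non-negative combination of finitely many vectors is a non-negative combination of a linearly independent subfamily.} Splitting a displacement into elementary directions is standard (see \cite{TY}), and working with the pair $(M\theta,l^T\theta)$ is borrowed from \cite{LT,WL,BS}.

\begin{lemma}\label{lem:gap}
Let $S=\{\theta\in\F:f(\theta)\le f(\theta^0)\}$. There is $\kappa>0$ such that
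\[
f(\theta)-f(\theta')\le\kappa\,\Delta(\theta)^2\qquad\text{for all }\theta,\theta'\in S.
\]
\end{lemma}

\begin{proof}
We may assume $f(\theta')<f(\theta)$. Put $h=\theta'-\theta$ and
\[
G=-\langle\nabla f(\theta),h\rangle=f(\theta)-f(\theta')+\tfrac12\|Mh\|^2>0.
\]
It suffices to bound $G$. The linear map $\Phi v=(Mv,\,l^Tv)$ satisfies
\begin{equation}\label{eq:phi}
\langle\nabla f(\theta),v\rangle=\langle(M\theta,1),\Phi v\rangle\qquad\text{for all }v.
\end{equation}

The vector $h$ is a non-negative combination of $\E(\theta)$. Indeed, since $\theta'\in\F$, the bounds allow $\theta_i$ to increase when $h_i>0$ and to decrease when $h_i<0$. In the blocks $\gamma$ and $\mu$, use the directions $\operatorname{sign}(h_i)e_i$. In each of the blocks $\alpha$ and $\alpha^*$, the entries of $h$ sum to zero, so this part of $h$ is either zero or equal to $\sum_{i,j}h_i^+h_j^-(e_i-e_j)/\sum_ih_i^+$.

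Carath\'eodory's theorem now gives $\Phi h=\sum_{u\in U}s_u\Phi u$, where $U\subset\E(\theta)$, $s_u\ge0$, and the family $(\Phi u)_{u\in U}$ is linearly independent. Coordinates in an independent family depend linearly on the vector, and $\E$ has finitely many subsets. So $\sum_us_u\le H\|\Phi h\|$ for a constant $H>0$ depending only on the data. By \eqref{eq:phi},
\begin{equation}\label{eq:G}
G=-\sum_{u\in U}s_u\langle\nabla f(\theta),u\rangle\le H\,\Delta(\theta)\,\|\Phi h\|.
\end{equation}

On the other hand, $\|Mh\|\le\sqrt{2G}$ and $l^Th=-G-\langle M\theta,Mh\rangle$. By Proposition~\ref{prop:basic}, $\|M\theta\|$ and $G$ are bounded as $\theta,\theta'$ range over $S$. Hence, for a constant $K>0$,
\[
\|\Phi h\|\le(1+\|M\theta\|)\sqrt{2G}+G\le K\sqrt G.
\]
Substituting in \eqref{eq:G} gives $G\le(HK)^2\Delta(\theta)^2$.
\end{proof}

That runs of clipped steps have bounded length was shown for classical SMO in \cite{LD}; compare also the count of swap steps in \cite{LJ}. Reducing modulo $c$ avoids distinguishing between the two bounds.

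\begin{lemma}\label{lem:clip}
Among any $N=(2n)^{2n}2^{k_1}$ consecutive steps, at least one is unclipped.
\end{lemma}

\begin{proof}
We count the points reachable from $\theta^k$ by clipped steps alone. Each such step sends a coordinate that it modifies to a bound. Thus $\mu$ never changes, and each $\gamma_j$ equals $\gamma_j^k$ or $0$.

A clipped step on $(\alpha_i,\alpha_j)$ preserves their sum and makes one of them $0$ or $c$. Modulo $c$, it merges one entry into the other and leaves $0$ behind. By induction, every reachable $\alpha$ satisfies
\[
\alpha_i\equiv\sum_{j:\,\pi(j)=i}\alpha_j^k\pmod c\qquad(1\le i\le n)
\]
for some map $\pi$ from $\{1,\dots,n\}$ to itself. There are $n^n$ such maps, and each residue has at most two representatives in $[0,c]$. So $\alpha$ takes at most $(2n)^n$ values, and likewise $\alpha^*$.

At most $N$ points are therefore reachable, including $\theta^k$. By \eqref{eq:decrease}, $N$ consecutive clipped steps would visit $N+1$ distinct points.
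\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r_k=f(\theta^k)-f^{\mathrm{opt}}$. The iterates stay in $S$ by \eqref{eq:decrease}. Taking the supremum over $\theta'$ in Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:PL}
r_k\le\kappa(\Delta^k)^2.
\end{equation}
If $\Delta^k>0$, then $r_k>r_{k+1}\ge0$, and \eqref{eq:decrease} and \eqref{eq:PL} give
\begin{equation}\label{eq:telescope}
t_k\le\frac{2(r_k-r_{k+1})}{\Delta^k}
\le2\sqrt\kappa\,\frac{r_k-r_{k+1}}{\sqrt{r_k}}
\le4\sqrt\kappa\,\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big).
\end{equation}
If $\Delta^k=0$, the two outer terms are both zero. Hence $\sum_kt_k<\infty$. Since $\|\theta^{k+1}-\theta^k\|\le\sqrt2\,t_k$ and $\F$ is closed, $\theta^k$ converges to some $\bar\theta\in\F$, with
\begin{equation}\label{eq:tail}
\|\theta^k-\bar\theta\|\le4\sqrt{2\kappa r_k}\le6\kappa\Delta^k.
\end{equation}

By Lemma~\ref{lem:clip}, infinitely many steps are unclipped. Along them, $\Delta^k\le Lt_k\to0$ by \eqref{eq:unclipped}, so $r_k\to0$ by \eqref{eq:PL}. Thus $f(\bar\theta)=f^{\mathrm{opt}}$, and $\bar\theta$ solves \eqref{dual} by Proposition~\ref{prop:basic}. The same steps show that $\Delta^k\le\tau$ for some $k$, and the two error bounds are then \eqref{eq:PL} and \eqref{eq:tail}.
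\end{proof}

\section{Proofs of Corollary~\ref{cor:rate} and Proposition~\ref{prop:printed}}\label{app:extra}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Enlarge $L$ so that $\kappa L\ge1$, and let $\rho=1-1/(2\kappa L)$. At an unclipped step, \eqref{eq:decrease}, \eqref{eq:unclipped} and \eqref{eq:PL} give
\[
r_k-r_{k+1}\ge\frac{(\Delta^k)^2}{2L}\ge(1-\rho)\,r_k.
\]
Since $r_k$ never increases, Lemma~\ref{lem:clip} gives the first bound, and \eqref{eq:tail} gives the second. Finally, for each integer $q\ge0$, some unclipped step has index $k\in[qN,(q+1)N)$, and there $(\Delta^k)^2\le2Lr_k\le2L\rho^qr_0$. This is at most $\tau^2$ for some $q=O(\log(1/\tau))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
The one-sided rule is Definition~\ref{def:update} with the directions $-e_j$ of the block $\gamma$ removed from $\E$. In this proof, $\Delta$ denotes the resulting score. Inequalities \eqref{eq:decrease} and \eqref{eq:unclipped} and Lemma~\ref{lem:clip} are unaffected. Lemma~\ref{lem:gap} remains true whenever $\gamma'\ge\gamma$, because the decomposition of $h$ then uses none of the removed directions.

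The sequence $\gamma^k$ is non-decreasing, so we may take $\theta=\theta^k$ and $\theta'=\theta^m$ with $m\ge k$. Letting $m\to\infty$ gives \eqref{eq:PL}, with $r_k$ redefined as $f(\theta^k)-\lim_mf(\theta^m)$. As before, \eqref{eq:telescope} shows that $\theta^k$ converges to some $\bar\theta\in\F$, and $\Delta^k\to0$ along the unclipped steps. In particular, the stopping test is met.

Let $\theta'\in S$ satisfy $\gamma'\ge\bar\gamma$. Then $f(\theta^k)-f(\theta')\le\kappa(\Delta^k)^2$ for all $k$, so $f(\bar\theta)\le f(\theta')$. Thus $\bar\theta$ minimizes $f$ on $\F\cap\{\gamma\ge\bar\gamma\}$. For any $\theta\in\F$, this convex set contains $\theta+(0,0,\bar\gamma,0)$, and first-order optimality gives
\[
\langle\nabla f(\bar\theta),\theta-\bar\theta\rangle\ge-\sum_j\bar\gamma_j\nabla_{\gamma_j}f(\bar\theta).
\]
If every term of the sum vanishes, then $\bar\theta$ minimizes the convex function $f$ on $\F$, and so solves \eqref{dual}. Conversely, at a solution of \eqref{dual}, $\nabla_{\gamma_j}f$ vanishes whenever $\gamma_j>0$.
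\end{proof}

\end{document}
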